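# On the causality created by time in safe {P,A}-Time Petri nets with strong semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the graph obtained from a safe Time Petri net by agglomerating, for each run, the state classes reached by all its interleavings. Intervals are closed, the semantics is strong, and only runs in which no token or arc dies are considered. In [7], Boucheneb and Barkaoui have shown that, for {P,A}-Time Petri nets, the agglomeration of one step of concurrent transitions is convex. We show that the whole agglomerated graph of such a net is the configuration graph of a prime event structure: time adds causality but no conflict. We then characterize the nets for which this graph folds into a finite one. They are exactly those whose event structure is isomorphic, labels aside, to that of a finite safe untimed net, and this property is decidable. For safe T-Time Petri nets, the graph need not come from an event structure, and the existence of a finite folding is undecidable.

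## 1 Introduction

Time Petri nets attach intervals to places (P-TPN), arcs (A-TPN) or transitions (T-TPN). They are usually analyzed through a graph of state classes [6]. In this graph, two interleavings of the same concurrent transitions generally lead to different nodes.

In [4], Ben Salah, Bozga and Maler have proposed, for timed automata, to merge such nodes level by level. In [7], Boucheneb and Barkaoui have justified this approach for {P,A}-TPN, by showing that the contracted state classes reached by the interleavings of a step have a convex union. They also observe that this fails for T-TPN, although A-TPN is the more expressive model [8].

These results describe one node. We ask about the graph that remains when the agglomeration is carried out everywhere. *Is it the state space of an untimed concurrent system, and when is this system finite?*

Earlier work gives little reason to expect so. In [2], Aura and Lilius have shown that the validity of a timing of a T-TPN process depends on events outside the process. In [11], Chatain and Jard have handled such dependencies by unfoldings that carry read arcs and symbolic time constraints. For networks of timed automata, the local-time semantics of [5] makes independent actions commute, and it computes the agglomerated zones [14]. However, its graph is infinite and contains runs that cannot be completed at a common date. In [15], Govind, Herbreteau, Srivathsan and Walukiewicz have shown that, under mild conditions, no finite abstraction of that graph suitable for partial order methods works for all networks. They obtain one under a sufficient condition, called bounded spread.

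We consider safe nets with closed intervals, under the strong semantics, and their runs without dead tokens or arcs. The results are as follows.

- For {P,A}-TPN, the agglomerated graph is the configuration graph of a prime event structure, all of whose conflicts come from the untimed net (Theorems 1 and 4).
- This graph has a finite folding iff a quantity that we call the *lag* is finite, iff the event structure is isomorphic to that of a finite safe untimed net (Theorems 2 and 4). Finite lag is in the spirit of bounded spread, but it is necessary as well as sufficient.
- These conditions are decidable, and the finite graph is computable when it exists (Theorems 3 and 4).
- For T-TPN, the first result fails, and the existence of a finite folding is undecidable (Theorem 5).

The closest result to the first one that we know concerns scheduling. In [19], Muscettola describes by an order the sets of events that can precede a given date in one fixed, consistent temporal network. A net, by contrast, has choices, and the timing of a partial run need not extend to a longer run. We know of no earlier decision procedure for the finiteness question.

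Section 2 treats the P-TPN model. Section 3 transfers its results to the A-TPN model. Section 4 is devoted to the T-TPN model, and Section 5 concludes.

## 2 P-Time Petri Nets

### 2.1 Definition and behavior

A P-TPN is a tuple $N=(P,T,Pre,Post,M_0,Isp)$. Here $Pre(t)\neq\emptyset$ and $Post(t)$ are sets of places, $M_0\subseteq P$, and $Isp(p)$ is an interval $[a,b]$ or $[a,\infty)$ with nonnegative rational bounds. After scaling, the bounds are integers. Let $n=|P|$, and let $K\ge1$ be an integer at least as large as every finite bound.

We write $up(p)$ for the upper bound of $Isp(p)$. We write $lo(p,t)$ for its lower bound if $p\in Pre(t)$, and set $lo(p,t)=0$ otherwise. A firing sequence of the untimed net is *firable* if it can be given nondecreasing dates such that:

- every token taken from $p$ by $t$ has age at least $lo(p,t)$;
- until the last firing, no token of a place $p$ gets older than $up(p)$.

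These are the sequences of [7] that do not use the transition $Err$, which records the death of a token. The net is assumed *safe*: no firable sequence puts a second token in a place.

A transition $t$ *touches* the places of $Pre(t)\cup Post(t)$. Two transitions are *independent* if they touch no common place. Two words are *equivalent* if they differ by exchanges of adjacent independent transitions. A word is *admissible* from a marking $M$ if the untimed net can fire it from $M$ without putting a second token in a place. A *run* is an equivalence class of words admissible from $M_0$, and these words are its *interleavings*. A run is *firable* if one of its interleavings is.

A *prime event structure* is a partially ordered set of events, each with finitely many predecessors, with an irreflexive and symmetric conflict relation that is inherited upwards. Its *configurations* are the finite, downward closed, conflict-free sets of events. The runs are the configurations of such a structure, the unfolding of the untimed net [20] (see also [10, Section 3.4]). We therefore regard a run as a set of events labelled by transitions. Two runs are *compatible* if their union is a run.

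We add an initial event $\bot$, which touches every place and has postset $M_0$. In a run $C$, the events touching $p$ form a chain. Let $last_p(C)$ be its last element, and let $pred_p(f)$ be the element preceding $f$, which depends only on $f$. For an event $e$ touching $p$, put $up_p(e)=up(p)$ if $p\in Post(e)$, and $up_p(e)=\infty$ otherwise.

Consider the following conditions on $x:C\cup\{\bot\}\to\mathbb R$. In the first two, $f\in C$ touches $p$ and $e=pred_p(f)$.

- **(S1)** $x(f)-x(e)\ge lo(p,f)$.
- **(S2)** $x(f)-x(e)\le up_p(e)$.
- **(S3)** $x(e)\le0$ for all $e$.
- **(S4)** $-x(e)\le up_p(e)$ for all $p$ and $e=last_p(C)$.

We call $x$ a *schedule* of $C$ if it satisfies (S1) and (S2), and a *timing* if it satisfies all four conditions. Date $0$ stands for the present.

**Lemma 1.** *A run is firable iff it has a timing. Every interleaving along which a timing is nondecreasing is firable.*

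*Proof.* The dates of a firable interleaving, counted from its last firing, form a timing. Conversely, by (S1), a timing is nondecreasing along the causal order, and hence along some interleaving. For any such interleaving, (S1) and (S2) bound the ages of the consumed tokens, and (S3) and (S4) bound those of the remaining tokens. ∎

We use the usual facts on difference constraints. A constraint $\beta-\alpha\le c$ is seen as an edge $\alpha\to\beta$ of weight $c$. A system with integer constants is consistent iff it has no negative cycle. It then has an integer solution, and its projection on some of its variables is the Difference Bound Matrix (DBM) of shortest paths between them. If two vectors satisfy a difference constraint, so do their pointwise minimum and maximum.

### 2.2 The agglomerated graph

The *agglomerated graph* $AG(N)$ has the firable runs as nodes. It has an edge $C\xrightarrow{t}C'$ when $C'$ is $C$ with one more event, labelled $t$. Node $C$ stands for the union of the state classes reached by the interleavings of $C$. Proposition 2 below shows that the edges are exactly the firings from these unions.

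As an example, consider the net of [7, Figure 2.a]. It consists of two separate chains, with $p_1$ and $p_2$ marked:

$$p_1[1,3]\to t_1\to p_3[1,1]\to t_3,\qquad p_2[2,4]\to t_2\to p_4[2,2]\to t_4 .$$

Eight of its nine runs are firable. The exception is $\{t_2,t_4\}$, since $t_4$ cannot fire before date 4 and $t_1$ must fire by date 3. So $AG(N)$ is the graph of the untimed net with one extra place, from $t_1$ to $t_4$. We will see that time always acts in a similar way.

**Proposition 1.** *If $C$ and $C'$ are compatible firable runs, then $C\cup C'$ and $C\cap C'$ are firable.*

*Proof.* Let $D$ be a run containing $C$, and let $x$ be a function on $D\cup\{\bot\}$ that vanishes on $D\setminus C$. We claim:

> (∗) $x$ restricts to a timing of $C$ iff it satisfies (S2), (S3) and (S4) for $D$, and (S1) for all $f\in C$.

Indeed, fix a place $p$ and let $e=last_p(C)$. If $e=last_p(D)$, condition (S4) at $p$ is the same for $C$ and for $D$. Otherwise $e=pred_p(f)$ for some $f\in D\setminus C$. Then (S4) at $p$ for $C$ is (S2) at $p$ for $f$, and the later upper bounds on the chain of $p$ apply to differences equal to $0$. This proves (∗).

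Now take $D=C\cup C'$. Let $x$ and $y$ be timings of $C$ and $C'$, extended by $0$. By (∗), both $\max(x,y)$ and $\min(x,y)$ satisfy (S2), (S3) and (S4) for $D$, and (S1) for $f\in C\cap C'$.

The maximum vanishes on $D\setminus(C\cap C')$, so it restricts to a timing of $C\cap C'$.

Let $z=\min(x,y)$, $f\in C\setminus C'$ and $e=pred_p(f)$. Since $y(f)=0\ge x(f)$,

$$z(f)=x(f)\ge x(e)+lo(p,f)\ge z(e)+lo(p,f).$$

The case $f\in C'\setminus C$ is symmetric. Hence $z$ is a timing of $D$. ∎

Convexity alone does not give this property: the strong semantics is needed. Take marked places $p_0[0,\infty)$, $r[0,0]$ and $r'[2,2]$. Let $g$ consume $p_0$ and mark $q[0,0]$ and $q'[0,0]$. Let $t$ consume $q,r$, and let $t'$ consume $q',r'$. Under the weak semantics, where tokens may expire freely, the dates of each run still form a convex set. But $gt$ requires $g$ at date 0, and $gt'$ requires $g$ at date 2. Both are then firable, and their union is not.

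**Proposition 2.** *Let $C$ be firable, and let $e_1,\dots,e_m\notin C$ be distinct events such that the sets $C\cup\{e_i\}$ are pairwise compatible firable runs. Then $C$ has a firable interleaving after which $e_1,\dots,e_m$ can fire at one instant, in any order.*

*Proof.* Fix $i$. Let $x$ be a timing of $C$, extended by $x(e_i)=0$, and let $y$ be a timing of $C\cup\{e_i\}$. Put $y'=y-y(e_i)$, so that $y'\ge y$, and put $z_i=\min(x,y')$. Then $z_i\le0$ and $z_i(e_i)=0$.

Both $x$ and $y'$ satisfy (S2) and (S4) for $C\cup\{e_i\}$, and (S1) on $C$. So does $z_i$. Condition (S1) also holds at $e_i$, because $z_i(e_i)=y'(e_i)$ and $z_i\le y'$. Thus $z_i$ is a timing of $C\cup\{e_i\}$.

By the proof of Proposition 1, the minimum of the $z_i$, extended by $0$, is a timing of $C\cup\{e_1,\dots,e_m\}$. It gives date $0$ to all the $e_i$, which are maximal events. Lemma 1 concludes. ∎

The cubes of $AG(N)$ are therefore steps of the kind agglomerated in [7]. The next theorem tells how they fit together. Its proof applies Winskel's construction of the primes of a stable family [23].

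For a firable run $C$ and $e\in C$, the *history* $h(e,C)$ is the least firable run that is included in $C$ and contains $e$. It exists by Proposition 1. Let $\mathcal E(N)$ be the set of all histories, ordered by inclusion, two histories being in conflict when they are incompatible runs. This is a prime event structure, and its conflicts are inherited from the untimed net.

**Theorem 1.** *For a safe P-TPN, the firable runs, ordered by inclusion, are isomorphic to the configurations of $\mathcal E(N)$, and $AG(N)$ is the configuration graph of $\mathcal E(N)$. In particular, if $C\subseteq D$ are firable, then $AG(N)$ has a path from $C$ to $D$.*

*Proof.* If $C\subseteq D$ are firable and $e\in C$, then $h(e,D)\subseteq C$, so $h(e,C)=h(e,D)$. If $e\neq f$ are in $C$, a firable interleaving of $C$ has a prefix containing exactly one of them, so $h(e,C)\ne h(f,C)$. Each history $\eta$ is thus $h(e,\eta)$ for a unique event $e$, whose label it receives.

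Let $\Phi(C)$ be the set of histories included in the firable run $C$. By the above, $\Phi(C)=\{h(e,C)\mid e\in C\}$. It is a configuration, it has $|C|$ elements, and its union is $C$.

Conversely, let $X$ be a configuration of $\mathcal E(N)$ and let $C$ be its union. The members of $X$ are pairwise compatible, and conflict in the unfolding is binary. Hence $C$ is a run, and it is firable by Proposition 1. Clearly $X\subseteq\Phi(C)$. Each $e\in C$ lies in some $\eta\in X$, and then $h(e,C)=h(e,\eta)\subseteq\eta$, so $h(e,C)\in X$. Thus $X=\Phi(C)$.

So $\Phi$ is an order isomorphism that preserves sizes and labels. ∎

It follows from [3] that $AG(N)$ is a median graph.

### 2.3 Finite foldings of the agglomerated graph

Let $L(N)$ be the set of words that label paths of $AG(N)$ from the empty run. We call $N$ *foldable* if $L(N)$ is regular. Its minimal automaton is then a finite graph with three properties:

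- every firable sequence is a path from the root;
- every such path is equivalent to a firable sequence;
- equivalent paths end at the same node.

Write $Cv$ for the run $C$ followed by the word $v$. The *future* $F(C)$ of a firable run is the set of equivalence classes of words $v$ such that $Cv$ is firable. By Theorem 1, $Cv$ is firable iff some word equivalent to $v$ labels a path from $C$. So $F(C)$ and the language of paths from $C$ determine each other. Hence *$N$ is foldable iff it has finitely many futures.*

The finiteness of the state class graph does not ensure this. Consider two marked places $p$ and $q$, with a self-loop $a$ on $p$ and a self-loop $b$ on $q$.

1. If both intervals are $[1,1]$, the run $a^ib^j$ is firable iff $|i-j|\le1$. The net is foldable.
2. If both are $[1,2]$, it is firable iff $i\le2j+2$ and $j\le2i+2$. After $a^jb^j$, at most $j+2$ further $a$'s can be added alone, and this bound is reached. The net is not foldable.
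3. Start each loop of the first net by its own transition, whose input place has interval $[0,\infty)$. All runs become firable, so the net is foldable. Yet a continuation $a^i$ forces the two starts to be about $i$ time units apart.

The third example shows that we should only bound the differences of dates that the past already constrains. To express this, we use an analogue of the local zones of [5, 14].

Let $C$ be a firable run, with marking $M$. Call $p$ *pinned* if $p\in M$ and $up(p)<\infty$. Let $Z(C)$ be the set of $s\in\mathbb R^P$ such that, for some schedule $x$ of $C$,

$$s_p\ge x(last_p(C))\ \text{ for all }p,\quad\text{with equality if $p$ is pinned.}$$

This set is described by the DBM $d_C(p,q)=\sup\{s_q-s_p\mid s\in Z(C)\}$. Put $R(C)=\{(p,q)\mid d_C(p,q)<\infty\}$. The *type* of $C$ is $(M,R(C))$.

Let $v=t_1\cdots t_k$ be admissible from $M$. Take variables $s_p$ for the places, $\theta_1,\dots,\theta_k$ for the firings, and $\nu$ for the final date. The *chain* of $p$ consists of $s_p$, then the $\theta_i$ such that $t_i$ touches $p$, then $\nu$. For consecutive members $\alpha,\beta$ of this chain, we require:

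- $\beta-\alpha\ge lo(p,t_i)$ if $\beta=\theta_i$, and $\beta-\alpha\ge0$ if $\beta=\nu$;
- $\beta-\alpha\le up(p)$ if $p$ is marked between them.

Let $Y(M,v)$ be the projection of this system on $s$. It depends only on $M$ and the equivalence class of $v$.

**Lemma 2.** *Let $C$ be firable with marking $M$, and let $v$ be admissible from $M$. Then all entries of $d_C$ are at least $-K$, and $Cv$ is firable iff $Z(C)\cap Y(M,v)\neq\emptyset$.*

*Proof.* Take a timing $x$ of $C$. Put $s_p=x(last_p(C))$ for pinned places and $s_p=0$ for the others. This point of $Z(C)$ lies in $[-K,0]^P$, which gives the first claim.

A timing $x$ of $Cv$ gives the common point $s_p=x(last_p(C))$, with $\nu=0$. Conversely, given a common point $s$, join the corresponding schedule $x$ of $C$ and the corresponding dates for $v$. Where $s_p>x(last_p(C))$, the place is not pinned. No upper bound applies there, and the lower bound holds a fortiori. Subtracting $\nu$ from all dates gives a timing of $Cv$. ∎

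We now define

$$lag(M,R,v)=\inf\{B\ge0\mid \exists s\in Y(M,v)\ \ \forall (p,q)\in R:\ s_q-s_p\le B\}.$$

The *lag of $N$* is the supremum of $lag(M,R,v)$ over all firable runs $C$, where $(M,R)$ is the type of $C$, and all $v$ such that $Cv$ is firable.

We need two published results. By a theorem of Morin [18], based on [1], an event structure is trace-regular if it has a labelling over a finite alphabet such that events enabled at the same configuration have distinct labels, and there are finitely many labelled futures up to isomorphism. By a theorem of Thiagarajan [21], the trace-regular event structures are exactly the unfoldings of finite safe nets, up to isomorphism. Both are recalled in this form in [10, Sections 2.2, 3.3 and 3.4].

**Theorem 2.** *For a safe P-TPN $N$, the following are equivalent. Isomorphisms in (c) and (d) ignore labels.*

- *(a) $N$ is foldable.*
- *(b) The lag of $N$ is finite.*
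- *(c) The futures $F(C)$, ordered by prefix, fall into finitely many isomorphism classes.*
- *(d) $\mathcal E(N)$ is isomorphic to the event structure of a finite safe untimed net.*

*Moreover, if $B$ is an integer larger than the lag and $\Lambda=n(B+K)$, then $F(C)$ is determined by the type of $C$ and the matrix $\min(d_C,\Lambda)$.*

*Proof.* (a)⇒(b). Choose one firable run for each of the finitely many pairs (future, type) that occur. Let $B$ bound the finite entries of their DBMs. Suppose that $C$ and $Cv$ are firable, and let $C'$ be the chosen run with the same future and the same type $(M,R)$ as $C$. Then $C'v$ is firable, so there is a point $s\in Z(C')\cap Y(M,v)$. It satisfies $s_q-s_p\le B$ on $R$. Hence $lag(M,R,v)\le B$.

(b)⇒(a). It suffices to prove the last statement, since by Lemma 2 there are finitely many matrices $\min(d_C,\Lambda)$. Let $C$ and $C'$ be firable, with the same type $(M,R)$ and the same truncated matrix. Suppose that $Cv$ is firable and $C'v$ is not.

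Consider the graph on $P$ formed by the edges of $d_{C'}$ and those of the DBM of $Y(M,v)$. By Lemma 2, it has a negative simple cycle. If all $d_{C'}$-edges of this cycle had weight less than $\Lambda$, they would have the same weights in $d_C$, and $Cv$ would not be firable. So one of them has weight at least $\Lambda$.

Choose $s\in Y(M,v)$ with $s_q-s_p\le B$ on $R$. Subtract $s_q-s_p$ from the weight of each edge $p\to q$, which leaves the weight of the cycle unchanged. The edges of $Y(M,v)$ become nonnegative. Each $d_{C'}$-edge has weight at least $-K-B$, and one has weight at least $\Lambda-B$. The cycle therefore has weight at least

$$\Lambda-B-(n-1)(B+K)=K>0,$$

a contradiction. So $F(C)\subseteq F(C')$, and equality follows by symmetry.

(a)⇒(d). The edges leaving a node of $AG(N)$ have distinct labels, and $F(C)$ determines the labelled future of $C$. The theorems of Morin and Thiagarajan thus apply to $\mathcal E(N)$.

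(d)⇒(c). In an untimed net, the marking determines the future.

(c)⇒(a). Suppose that infinitely many firable runs have pairwise distinct futures. Their DBMs are bounded below by $-K$. By Dickson's lemma, they include a sequence $C_1,C_2,\dots$ with the same marking and with $d_{C_1}\le d_{C_2}\le\cdots$. Lemma 2 gives $F(C_1)\subsetneq F(C_2)\subsetneq\cdots$. A future has finitely many elements of each length, and an order isomorphism preserves lengths. These futures are therefore pairwise non-isomorphic. ∎

The implication (c)⇒(d) is Thiagarajan's conjecture [21] for the structures $\mathcal E(N)$. The conjecture is false for general event structures [9].

### 2.4 Deciding foldability

The definition of the lag compares two unbounded objects, $Z(C)$ and $Y(M,v)$. However, the condition $Z(C)\cap Y(M,v)\ne\emptyset$ is monotone in $d_C$. So only the downward closure of the set of matrices $d_C$ matters, and we first compute it.

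We use the effective equivalence of automata and monadic second-order logic (MSO) on words. We also use the following case of Colcombet's theorem [13, Theorem 2.1], which extends Hashiguchi's limitedness theorem [16]:

> Given an MSO formula $\varphi(X)$ and a regular language $W$, it is decidable whether the function $\xi\mapsto\min\{|X| : \xi\models\varphi(X)\}$ is bounded on $W$.

Fix a type $(M,R)$. A *vector* is a map $J:R\to\{-K,-K+1,\dots\}\cup\{\infty\}$. It is *covered* if every finite vector below $J$ is below $d_C$ for some firable run $C$ of type $(M,R)$.

**Lemma 3.** *It is decidable whether a vector $J$ is covered.*

*Proof.* The entries of $d_C$ are weights of shortest paths in a graph whose weights have both signs. We make the weights nonnegative by using a timing of $C$ as a potential, as in Johnson's reweighting [17].

Encode a firable sequence with integer dates as a word $\xi=\xi_0\xi_1\cdots\xi_k$. Here $\xi_0=\bot$, and each other letter is a transition or a *tick* of one time unit. Every firable run has such an encoding. Let $\tau_i$ be the number of ticks up to position $i$. Let $a_{i,p}$ be the number of ticks, at that point, since the last letter touching $p$, capped at $K$. A finite automaton that stores the marking and the $a_{i,p}$ recognizes the encodings.

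Let $C$ be the run of $\xi$. Take variables $s_{i,p}$ for all $i$ and $p$, and $\theta_i$ for the letters other than ticks. Position $i$ carries the following constraints, for each $p$.

1. If $i\ge1$ and $\xi_i$ touches $p$, then $\theta_i-s_{i-1,p}\ge lo(p,\xi_i)$. If moreover $p\in Pre(\xi_i)$, then $\theta_i-s_{i-1,p}\le up(p)$.
2. If $\xi_i$ touches $p$, then $s_{i,p}\ge\theta_i$. Otherwise $s_{i,p}\ge s_{i-1,p}$. In both cases, equality is required if $p$ is pinned after position $i$.

Eliminating the $s_{i,p}$ with $i<k$ leaves exactly the constraints that define $Z(C)$. Hence $d_C(p,q)$ is the least weight of a path from $s_{k,p}$ to $s_{k,q}$.

The values $\pi(\theta_i)=\tau_i$ and $\pi(s_{i,p})=\tau_i-a_{i,p}$ satisfy these constraints. Indeed, all lower bounds are at most $K$, and the token of a pinned place is never older than $K$. Replace the weight $c$ of each edge $\alpha\to\beta$ by $c-\pi(\beta)+\pi(\alpha)$. These *reduced* weights lie in $\{0,\dots,K\}$, and they are determined by the current letter and the state of the automaton. If $\rho_\xi(p,q)$ is the least reduced weight of a path from $s_{k,p}$ to $s_{k,q}$, then

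$$d_C(p,q)=\rho_\xi(p,q)+a_{k,p}-a_{k,q}.$$

Each position carries at most $4n$ edges. Sets of edges, and hence paths, can therefore be described in MSO over $\xi$. In particular, the properties $\rho_\xi(p,q)<\infty$ and, for fixed $c$, $\rho_\xi(p,q)\le c$ are effectively regular. So is the set $W$ of encodings whose run has type $(M,R)$ and satisfies $d_C\ge J$ on the finite coordinates of $J$.

If $J$ is finite, it is covered iff $W\neq\emptyset$. Otherwise, it is covered iff

$$m(\xi)=\min\{\rho_\xi(p,q)\mid J(p,q)=\infty\}$$

is unbounded on $W$. Let $\varphi(X)$ say that, for some $(p,q)$ with $J(p,q)=\infty$, there is a path from $s_{k,p}$ to $s_{k,q}$ whose edges of positive reduced weight are all carried by positions in $X$. The least size $f(\xi)$ of such a set satisfies $f\le m\le4nKf$. Colcombet's theorem decides whether $f$ is bounded on $W$. ∎

The next step is the argument of Valk and Jantzen [22].

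**Lemma 4.** *One can compute a finite set $\mathcal J$ of covered vectors such that, for every firable run $C$ of type $(M,R)$, the matrix $d_C$ is below a member of $\mathcal J$ on $R$.*

*Proof.* By Dickson's lemma, a downward closed set of finite vectors consists of those below finitely many, possibly infinite, vectors. So $\mathcal J$ exists. Enumerate the finite sets of covered vectors, using Lemma 3. For each candidate, compute the finitely many minimal finite vectors that lie below none of its members. The candidate is suitable iff none of these is covered, which Lemma 3 decides. ∎

**Theorem 3.** *It is decidable whether a safe P-TPN is foldable. If it is, an automaton for $L(N)$ can be computed.*

*Proof.* We decide whether the lag is finite, one type $(M,R)$ at a time. Compute $\mathcal J$. For $J\in\mathcal J$, let $V_J$ be the set of words $v$, admissible from $M$, such that some $s\in Y(M,v)$ satisfies $s_q-s_p\le J(p,q)$ on $R$.

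*Step 1: $v$ is in some $V_J$ iff $Cv$ is firable for some firable $C$ of type $(M,R)$.* If $Cv$ is firable, use Lemma 2 and a vector $J\ge d_C$. Conversely, let $s$ witness $v\in V_J$. The finite vector with entries $\max(-K,\lceil s_q-s_p\rceil)$ is below $J$, and hence below some $d_C$. Then $s\in Z(C)$, and $Cv$ is firable.

It thus remains to decide whether $lag(M,R,\cdot)$ is bounded on each $V_J$.

*Step 2: $V_J$ has an effectively regular subset $V'_J$ that meets each of its equivalence classes.* Consider the words made of transitions, ticks and markers $[p]$, where each marker $[p]$ occurs once, before all transitions touching $p$. Date each letter by the number of earlier ticks. Let $s_p$ be the date of $[p]$, and let $\nu$ be the total number of ticks.

Require that the sequence of transitions be admissible from $M$, that the chain constraints hold, and that $s_q-s_p\le J(p,q)$ on $R$. Each inequality compares with a constant the number of ticks between two definable positions, so this language is regular. Let $V'_J$ be its projection on $T$. Clearly $V'_J\subseteq V_J$. For $v\in V_J$, take an integer solution and sort the letters by date, breaking ties by putting markers first and then following the order of $v$. This gives a word of $V'_J$ equivalent to $v$.

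*Step 3: boundedness on $V'_J$ is decidable.* For $v\in V'_J$, take the graph of the chain constraints, and add an edge $s_p\to s_q$ of weight $0$ for each $(p,q)\in R$. Let $\mu(v)$ be the least weight of a simple cycle. We have $\mu(v)\le0$, since $R$ contains the diagonal.

As $Y(M,v)\ne\emptyset$, a negative simple cycle uses between $1$ and $n$ added edges. The lag is the least nonnegative weight that must be given to the added edges to remove all negative cycles. Hence

$$-\mu(v)/n\ \le\ lag(M,R,v)\ \le\ -\mu(v).$$

Put a start mark and an end mark around $v$, the latter standing for $\nu$. Attach the added edges to the start mark, and each chain edge to the position of its later endpoint. Annotate the positions of a word of $V'_J$ with the edges of one simple cycle and their weights. The annotated words are MSO-definable, so they are accepted by a computable trim automaton. The weight of the cycle is the sum of the weights written on the letters. Therefore $\mu$ is bounded below on $V'_J$ iff this automaton has no cycle of negative weight. In that case, a shortest path computation gives a lower bound.

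If the lag is finite, we thus obtain an integer $B$ larger than it. Explore $AG(N)$, keeping one run for each pair formed by a type and a matrix $\min(d_C,n(B+K))$. By Theorem 2, runs with the same pair have the same future. The exploration terminates and yields an automaton for $L(N)$. ∎

The problem is PSPACE-hard. Indeed, take a safe untimed net and give every place the interval $[0,\infty)$. Add a transition that can fire at most once, consumes a given place, and starts the two loops of example 2. The result is foldable iff that place is never marked, which is PSPACE-hard to decide [12].

## 3 A-Time Petri Nets

An A-TPN has an interval $Isa(p,t)$ for each input arc. Under the strong semantics of [7], time cannot pass the upper bound of an arc leaving a marked place until $Err$ has declared this arc dead. As before, we consider sequences without $Err$.

**Theorem 4.** *Propositions 1 and 2 and Theorems 1, 2 and 3 hold for safe A-TPN with closed intervals.*

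*Proof.* Let $lo(p,t)$ be the lower bound of $Isa(p,t)$ if $p\in Pre(t)$, and $0$ otherwise. Let $up(p)$ be the minimum of the upper bounds of the arcs leaving $p$, or $\infty$ if there is no such arc. A sequence without $Err$ is then firable iff it satisfies the two conditions of Section 2.1. No proof in Section 2 uses that $lo(p,t)$ is the same for all consumers of $p$, or that $lo(p,t)\le up(p)$. ∎

## 4 T-Time Petri Nets

### 4.1 Definition and behavior

In a T-TPN, each transition has an interval, counted from its last enabling. It must fire within this interval unless it is disabled. As usual, firing $t$ restarts the clocks of all transitions that share an input place with $t$. Runs, $AG(N)$, $L(N)$ and foldability are defined as in Section 2. Thus a word is in $L(N)$ iff each of its prefixes is equivalent to a firable sequence.

Theorem 1 fails even when no two transitions share an input place. Let $g$ and $h$ be initially enabled, with interval $[0,\infty)$. Let them enable $g'$ and $h'$ respectively, both with interval $[2,2]$. Let $f$, with interval $[0,0]$, wait for both $g$ and $h$.

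The runs $\{g,h\}$, $\{g,h,g'\}$ and $\{g,h,h'\}$ are firable. The run $\{g,h,g',h'\}$ is not, because $f$ must fire before the later of $g'$ and $h'$. The only common firable extension of $\{g,h,g'\}$ and $\{g,h,h'\}$ is $\{g,h,f,g',h'\}$. In an event structure, there would be one with four events.

### 4.2 Foldability of T-TPN

**Theorem 5.** *It is undecidable whether a safe T-TPN with closed intervals is foldable.*

*Proof.* **Tables.** Let $\mathcal H\subseteq(\Gamma^+\#)^+\Gamma^+\dashv$ be a regular language, where $\#$ and $\dashv$ are row terminators. Let $V$ be a relation on $\Gamma$, extended by the pairs $(\#,\#)$ and $(\#,\dashv)$. For $u\in\mathcal H$, let $k(u)$ be the length of the first row, terminator included. Call $u$ a *table* if $(u_i,u_{i+k(u)})\in V$ for all $i\le|u|-k(u)$. All rows of a table have the same length.

We use the usual tiling encoding of a Turing machine. Rows are configurations, whose cells are annotated with the next move. The language $\mathcal H$ checks each row, the first being initial and the last halting, and $V$ checks the update of each cell. There are infinitely many tables if the machine halts, since the width can be increased, and none otherwise. We build a net that is foldable if there is no table, and is not foldable if there are infinitely many.

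**A generator.** Take a trim deterministic automaton for $\mathcal H$, with an initial state $q_0$ that is never re-entered. We may assume that each other state records the last letter read, the parity of its row, and whether it is the first letter of row 1, the first letter of row 2, or neither. Final states have no outgoing move.

The net $G$ has one marked place, $init$, and the following transitions, where $q\neq q_0$.

| Transition | Input | Output | Interval |
|---|---|---|---|
| start | $init$ | $wait,\ clk_0$ | $[0,\infty)$ |
| first beat | $clk_0$ | $clk$ | $[5,5]$ |
| beat | $clk$ | $clk$ | $[10,10]$ |
| move $q_0\to q$ | $wait$ | $show_q$ | $[0,1]$ |
| hide | $show_q$ | $gap_q$ | $[1,1]$ |
| move $q\to q'$ | $gap_q$ | $show_{q'}$ | $[9,9]$ |
| accept ($q$ final) | $gap_q,\ clk$ | $done$ | $[4,4]$ |
| give up ($q$ final) | $gap_q$ | $late$ | $[5,5]$ |

Count time from the start, and let $\lambda\in[0,1]$ be the time spent in $wait$. Letter $j+1$ is *shown* during $[\lambda+10j,\lambda+10j+1]$, and the beats occur at the dates $10j+5$. If letter $j+1$ is the last one, accepting is due at $\lambda+10j+5$. If the beat fires first, it restarts this delay, and the net gives up at $\lambda+10j+6$. Three facts follow.

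- (G1) The generator can accept any word of $\mathcal H$, but only with $\lambda=0$.
- (G2) A nonempty firable sequence that does not accept can be executed with $wait$ marked for one full time unit, since the order of its firings does not depend on $\lambda$.
- (G3) Two distinct transitions firable after the same sequence share an input place.

By (G3), $L(G)$ is the set of firable sequences of $G$. Indeed, let $w$ be firable, and let $wt$ be equivalent to a firable $w'$. If $w$ were not a prefix of $w'$, their first differing letters would be independent, contradicting (G3). So $w'=wt$. Hence $L(G)$ is regular [6].

**The net.** Take two copies $A$ and $B$ of $G$, and two *probes*. Probe $j\in\{1,2\}$ is a chain of three places, the first one marked. Its token *enters* the middle place with interval $[0,\infty)$ and *leaves* it with interval $[1,1]$. We define two tests on markings.

- Test 1 holds if $A$ shows the first letter of row 1, and $B$ shows the first letter of row 1 or of row 2.
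- Test 2 holds if $A$ shows a letter $a$, $B$ shows a letter $b$, and either the row parities agree and $a\ne b$, or they differ and $(a,b)\notin V$.

Consider the markings in which each probe has one token, and each generator marks $\{init\}$, or $\{done\}$, or one of $clk_0,clk$ together with one of $wait,show_q,gap_q,late$. None of these markings contains another. Call one of them *bad* if neither place $wait$ is marked, and some probe $j$ is in its middle place while test $j$ fails.

For each bad marking, add a transition with this marking as preset, an empty postset, and interval $[0,0]$. This gives a safe net $N$. An added transition can fire whenever it is enabled, and it ends the run. Its only effect on the other runs is that no time can pass in a bad marking.

**Firable runs.** Let $C$ be a run without added transitions. For $C$ to be firable, its projections on $A$ and $B$ must be firable in $G$. Assume that they are. By delaying the starts, their executions can be made to end at a common date. A probe that has entered and not left can enter at that date. There are three cases.

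1. If no probe has left, then $C$ is firable.
2. If some generator has started and not accepted, then $C$ is firable. By (G2), the probes that have left can cross their middle places while this generator is in $wait$.
3. Otherwise, by (G1), no time is spent in $wait$. A probe that has left needs its test to hold for a full time unit. So both generators must have started, and hence accepted, say the words $u$ and $v$. Two periods of showing must coincide exactly. The letters shown together are then $u_i$ and $v_{i+\delta}$, for one integer $\delta$, and any $\delta$ can be realized. Thus $C$ is firable iff both generators have accepted and, for some $\delta$, the test of each probe that has left holds at some pair of positions $(i,i+\delta)$.

If only one probe has left, the condition on $\delta$ depends only on the sets of automaton states visited by $A$ and by $B$. If both have left, test 1 says that $\delta\in\{0,k(v)\}$. We claim that the condition then fails exactly when $u=v$ and $u$ is a table.

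- Let $u\ne v$. Neither word is a prefix of the other. At their first difference the row parities agree, so test 2 holds with $\delta=0$.
- Let $u=v$ not be a table, and put $k=k(u)$. Take the least $i$ with $(u_i,u_{i+k})\notin V$. Before position $i+k$, the terminators are exactly at the multiples of $k$. So positions $i$ and $i+k$ are in consecutive rows, and test 2 holds with $\delta=k$.
- Let $u=v$ be a table. With $\delta=0$, letters and parities always agree. With $\delta=k(u)$, parities always differ and the letters are related by $V$. Test 2 never holds.

**End of the reduction.** Suppose that there is no table. For a word whose projections are in $L(G)$, the firability of its run then depends only on the marking and on the two sets of visited states. A finite automaton can check this for every prefix, and allow one final added transition. So $L(N)$ is regular.

Suppose that there are infinitely many tables. Let $w_A(u)$ and $w_B(v)$ be the sequences by which $A$ accepts $u$ and $B$ accepts $v$. Let $z$ be the word in which both probes enter, then probe 1 leaves, then probe 2 leaves. For tables $u$ and $v$, cases 1 and 3 give

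$$w_A(u)\,w_B(v)\,z\in L(N)\iff u\ne v .$$

The words $w_A(u)$ therefore have pairwise distinct residuals, and $L(N)$ is not regular. ∎

## 5 Conclusion

We have studied the graph that results from agglomerating all interleavings in a safe {P,A}-TPN, with closed intervals, strong semantics, and no dead tokens or arcs. It is the state space of a prime event structure. Whether this structure comes from a finite safe untimed net is decidable, and when it does, a finite folding of the graph is obtained by truncating DBMs at a computable constant. The folding preserves the firable runs. We do not claim that its nodes determine the agglomerated state classes.

For T-TPN, the event structure may not exist and foldability is undecidable. This does not contradict the greater expressiveness of A-TPN, because the translation of [8] adds places and transitions and changes the runs. It strengthens the reservation made in [7] about that translation: by Theorems 4 and 5, no computable translation of safe T-TPN into safe A-TPN with closed intervals both preserves and reflects foldability.

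The exact complexity of foldability remains open, since our procedure comes with no bound matching PSPACE-hardness. Strict inequalities in the intervals also remain to be treated, as the proofs above use simultaneous firings and integer dates.
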